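# Non-Stationary Bandit Convex Optimization: Two-Point Feedback in a Moving Hidden Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-point bandit convex optimization on the Euclidean unit ball of $\mathbb R^d$. Each loss is 1-Lipschitz and depends only on an unknown subspace of dimension at most $r$, which an oblivious adversary may change $K-1$ times in $T$ rounds. For comparators of path variation $P$, with $\bar P=1+P$, we prove that the minimax dynamic regret is at least a constant times
$$\min\Big\{T,\ \sqrt{rT\bar P}+\sqrt{d\,\min\{\bar P,rK\}\,\min\big\{T,\ r^2d\sqrt{K\min\{K,\bar P\}}\big\}}\Big\}.$$
Algorithms that know $d,r,T,K,P$ attain this rate up to logarithmic factors outside the window $rd^2\bar P<T<rd^2K$. Inside the window, our bounds differ by at most a further factor $(K/\bar P)^{1/8}$. In particular, for $T\le rd^2$ the minimax static regret is $\min\{T,\sqrt{dT},rdK^{1/4}\}$ up to logarithms. The fourth root is attained by working in random sketches and paying for their errors with negative regret.

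## 1 Introduction

In bandit convex optimization with two-point feedback, an adversary fixes convex 1-Lipschitz losses $f_1,\dots,f_T$ on the unit ball $\mathbb B\subset\mathbb R^d$. In round $t$ the learner picks $x_t^+,x_t^-\in\mathbb B$ and sees their exact losses. Its dynamic regret against a fixed sequence $u_1,\dots,u_T\in\mathbb B$ is
$$\mathbb E\sum_{t=1}^T\Big[\frac{f_t(x_t^+)+f_t(x_t^-)}2-f_t(u_t)\Big].$$
Let $P$ bound the path variation $\sum_t|u_{t+1}-u_t|$, and put $\bar P=1+P$. He, Jiang and Zhang (2025) obtained regret $\mathcal O(\sqrt{dT\bar P})$. This matches the lower bound of Zhao et al. (2021) and extends the static results of Duchi et al. (2015) and Shamir (2017).

The factor $\sqrt d$ comes from losses whose gradients point in a new direction every round. In high-dimensional applications, gradients often concentrate near a small subspace that moves over time (Choromanski et al., 2019). The environment is then non-stationary in two ways: the good decision moves, and so do the directions that matter. We ask how these two motions determine the price of the dimension.

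**Assumption 1.1.** There are subspaces $\mathcal V_t$ of dimension at most $r$, with orthogonal projections $\Pi_t$, such that $f_t(x)=f_t(\Pi_tx)$. The sequence $\mathcal V_t$ is unknown and changes at most $K-1$ times.

Throughout, $1\le r\le d$, $1\le K\le T$ and $0\le P\le T$. Let $\mathfrak R$ be the minimax dynamic regret under Assumption 1.1, for learners that know these parameters. Let $\Phi$ be the rate displayed in the abstract.

**Theorem 1.1.** For all parameters, $\mathfrak R\ge c\,\Phi$. If $rd^2\bar P<T<rd^2K$, then $\mathfrak R=\tilde{\mathcal O}((K/\bar P)^{1/8}\Phi)$. In every other case, $\mathfrak R=\tilde{\mathcal O}(\Phi)$.

| Setup | Minimax dynamic regret | Upper bound |
|---|---|---|
| Arbitrary losses | $\sqrt{dT\bar P}$ | He et al. (2025) |
| $\bar P\ge rK$ | $\sqrt{rT\bar P}+\min\{\sqrt{rKdT},\,r^{3/2}dK\}$ | Theorem 3.1 |
| $K\le\bar P\le rK$ | $\sqrt{rT\bar P}+\min\{\sqrt{dT\bar P},\,rd\sqrt{K\bar P}\}$ | Theorem 3.1 |
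| $\bar P\le K$, $T\le rd^2\bar P$ | $\min\{\sqrt{dT\bar P},\,rdK^{1/4}\bar P^{3/4}\}$ | Corollary 4.1 |
| $\bar P\le K$, $T\ge rd^2K$ | $\sqrt{rT\bar P}$ | Theorem 3.1 |

*Table 1: Rates up to logarithmic factors, each capped at $T$. The lower bounds in the last four rows follow from Theorem 5.1.*

The theorem exhibits two effects. When the comparator moves quickly, the term involving $d$ stops growing at $\bar P=rK$. When the subspace moves quickly, our method that relearns it after each change pays $rd\sqrt{K\bar P}$, yet the optimal cost in the fourth row is only $rdK^{1/4}\bar P^{3/4}$. The better algorithm learns only a random sketch of the subspace. It must replace the sketch whenever the gradients drift, but drift is something it can bet on, and the winnings pay for the replacement.

Adapting the search covariance goes back at least to Hansen and Ostermeier (2001). Choromanski et al. (2019) analyze the variance reduction obtained from an estimated active subspace. Our covariance update is closest to the log-determinant method for bandit PCA of Kotłowski and Neu (2019), and uses the barrier analysis of Abernethy, Hazan and Rakhlin (2008). Blanchard, Ostrovskii and Saha (2026) determine the minimax regret of bandit PCA up to logarithms. Khosravi and Huo (2026) study switching subspaces in low-rank bandits with noisy single-play feedback, where their bound contains a $T^{2/3}$ term. These works concern different objectives or feedback.

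**Notation.** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, operator, Frobenius and nuclear norms. The letters $c,C$ denote absolute constants. Put $L=\lceil C_0\log(2dT)\rceil$ for a large absolute constant $C_0$. The notation $\tilde{\mathcal O}$ hides powers of $L$.

A quantity is *negligible* if it is at most $(2dT)^Ce^{-cL}$, with $c,C$ independent of $C_0$. An event holds *whp* if it fails with negligible probability. The variables below have polynomially bounded moments, so negligible errors and events contribute $\mathcal O(1)$ in total. A *piece* is a maximal interval on which the subspace is constant.

## 2 Building Block: Adaptive Sensing

**Measurements.** We first turn two function values into a directional derivative, using the double smoothing of Duchi et al. (2015). Put $\alpha=1/(4T)$ and $\mu=\alpha e^{-2L}$. To *play* $x_t\in\mathbb B$ and *measure* along $v_t$, draw an independent uniform point $o_t\in\mathbb B$. Set $\tilde x_t=(1-2\alpha)x_t+\alpha o_t$ and query $\tilde x_t\pm\mu v_t/|v_t|\in\mathbb B$. The gradient $g_t=\nabla f_t(\tilde x_t)$ exists almost surely, lies in $\mathcal V_t$ and has norm at most one.

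**Lemma 2.1.** The dynamic regret is at most $1+\mathbb E\sum_t\langle g_t,x_t-u_t\rangle$. Whp, in every round, $|v_t|(f_t(x_t^+)-f_t(x_t^-))/(2\mu)$ is within $e^{-L}|v_t|$ of $\langle g_t,v_t\rangle$.

*Proof.* The first claim follows from convexity and $T(3\alpha+\mu)\le1$. For the second, take $|v_t|=1$ and let $D(x)=(f_t(x+\mu v_t)-f_t(x))/\mu$. Both the difference quotient and the derivative lie between $D(\tilde x_t-\mu v_t)$ and $D(\tilde x_t)$. The laws of these two arguments are within $d\mu/\alpha$ in total variation. Since $|D|\le1$, the expected error is at most $2de^{-2L}$. Apply Markov's inequality. ∎

In the analysis we clip each error to this tolerance. This changes the run only on a negligible event.

**Exploration.** The following routine estimates a stream $q_t\in\mathbb R^m$ from one measurement per round. Given $\kappa\ge2$, define
$$\mathcal K=\{B:\ \kappa^{-1}I\preceq B\prec I,\ \operatorname{tr}(I-B)\le2r\},\qquad \Psi(B)=-\lambda_1\log\det B-\lambda_2\log\det(I-B),$$
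where $\lambda_1=40L^4rm$ and $\lambda_2=40L^4r^2$. Let $\Theta=Cr^2mL^5$ with $C$ large.

> **Algorithm 1: Sense$(m,\kappa)$.** In round $t$:
> 1. Let $B_t$ minimize $\Psi(B)+\sum_s\langle\hat S_s,B\rangle$ over $\mathcal K$, where $s$ ranges over the earlier rounds of the current *run*.
> 2. Draw $z_t\sim N(0,I_m)$ and let $Y_t$ be the measurement of $\langle q_t,B_t^{1/2}z_t\rangle$. Reset $Y_t=0$ if $Y_t^2>L$, or if $z_t^\top Mz_t>L\operatorname{tr}M$ for some $M\in\{I,I-B_t,B_t^{-1}\}$.
> 3. Output $\hat q_t=Y_tB_t^{-1/2}z_t$. Set $\hat S_t=\frac12Y_t^2B_t^{-1/2}(z_tz_t^\top-I)B_t^{-1/2}$.
> 4. Start a new run once the sum of $Y_s^2$ over the current run reaches $\Theta$.

**Lemma 2.2.** Let $m\le d$, $\kappa\le2dT$ and $n\le T$. Suppose $q_t$ is determined before $z_t$ is drawn and $|q_t|\le1$. Suppose also that $q_1,\dots,q_n$ lie in a nonrandom sequence of subspaces of dimension at most $r$, with $k$ pieces. Put $\nu=m+2r\kappa$ and $\omega_t=q_t^\top B_tq_t$. Let $\mathbb E_t$ condition on the past and on $q_t$.

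(a) We have $|\hat q_t|^2\le L\nu Y_t^2\le L^2\nu$. Up to negligible errors,
$$\mathbb E_t\hat q_t=q_t,\qquad \mathbb E_t|\hat q_t|^2\le3\nu\omega_t,\qquad\|\mathbb E_t\hat q_t\hat q_t^\top\|\le3\kappa\omega_t.$$

(b) Whp, $\sum_t(\omega_t+Y_t^2)=\tilde{\mathcal O}(kr^2m+n/\kappa)$.

(c) Whp, both $\sum_t|\hat q_t|^2$ and $\max_t|\sum_{s\le t}(\hat q_s-q_s)|^2$ are $\tilde{\mathcal O}(\nu(kr^2m+n/\kappa))$.

*Proof.* (a) On $\mathcal K$ we have $\operatorname{tr}B^{-1}\le m+\kappa\operatorname{tr}(I-B)\le\nu$. The reset in Step 2 has negligible probability. Gaussian moment identities therefore give, up to negligible errors,
$$\mathbb E_t\hat q_t=q_t,\quad\mathbb E_tY_t^2=\omega_t,\quad\mathbb E_t\hat S_t=q_tq_t^\top,\quad\mathbb E_t\hat q_t\hat q_t^\top=\omega_tB_t^{-1}+2q_tq_t^\top\preceq3\omega_tB_t^{-1}.$$

(b) Work in an eigenbasis of $B_t$, with eigenvalues $\beta_i$. Put $w_i=1-\beta_i$ and $W=I-B_t$. The dual norm $\ell_t$ of $\hat S_t$ with respect to $\nabla^2\Psi(B_t)$ satisfies
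$$\ell_t^2=\frac{Y_t^4}4\sum_{i,j}\frac{(z_iz_j-\delta_{ij})^2}{\lambda_1+\lambda_2\beta_i\beta_j/(w_iw_j)}.$$
The reciprocal of the denominator is at most $2(w_i+w_j)/\lambda_1$ if $\max\{w_i,w_j\}\ge1/2$. Otherwise it is at most $4w_iw_j/\lambda_2$. Hence
$$\ell_t^2\le Y_t^4\Big[\frac{|z|^2z^\top Wz+2r}{\lambda_1}+\frac{(z^\top Wz)^2+2r}{\lambda_2}\Big]\le\frac{Y_t^2}{4L}\le\frac14.$$
The function $\Psi$ is nonnegative and self-concordant. Its Bregman divergence at local distance $x$ is thus at least $x-\log(1+x)$ (Nesterov, 2004, Theorem 4.1.7). The stability term of follow-the-regularized-leader is then at most $\sup_{x\ge0}[\ell_tx-x+\log(1+x)]\le\ell_t^2$. On every initial segment of a run we obtain
$$\sum_t\langle\hat S_t,B_t-B^*\rangle\le\Psi(B^*)+\frac14\sum_tY_t^2\qquad(B^*\in\mathcal K).\tag{1}$$

Cut each run at its first change of subspace, and let $\Pi$ project onto its initial subspace. Take $B^*=\kappa^{-1}\Pi+(1-\frac1{2m})(I-\Pi)$. Then $B^*\in\mathcal K$, $\Psi(B^*)\le3\Theta/8$, and $q_t^\top B^*q_t\le1/\kappa$ before the cut.

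Let $R$ be the number of runs. Taking expectations in (1) and summing over the cut runs gives $\mathbb E\sum Y_t^2\le\Theta\,\mathbb ER/2+2n/\kappa+1$, where the sum is over those runs. All but at most $k$ runs reach $\Theta$ before being cut, so the left side is at least $\Theta(\mathbb ER-k)$. Thus $\Theta\,\mathbb ER\le C(k\Theta+n/\kappa)$. Each full run contributes at most $\Theta+L$ to $\sum Y_t^2$, and so
$$\mathbb E\sum_t(\omega_t+Y_t^2)\le E_0:=C(k\Theta+n/\kappa).$$
The same bound holds conditionally for the sum remaining after any stopping time, since the current run adds at most $\Theta+L$ to $\sum Y_t^2$. Applying Markov's inequality $L$ times bounds the total by $L(2E_0+L+1)$, except with probability $2^{-L}$.

(c) Combine (a), (b) and Freedman's inequality (Fact A.2). ∎

**Exploitation.** We use two full-information learners. Both are variants of known methods and are proved in the appendix. The first follows Jacobsen and Cutkosky (2022), with the constraint reduction of Cutkosky and Orabona (2018).

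**Lemma 2.3 (Anchored learner).** Let $\mathcal Y$ be a closed convex set of diameter at most 2, with an *anchor* $y^\circ\in\mathcal Y$, and let $\eta>0$. There is an online rule $y_t\in\mathcal Y$ such that, whenever $\eta|h_t|\le1/8$ for all $t$, every $n$ and every $u_1,\dots,u_n\in\mathcal Y$ satisfy
$$\sum_{t\le n}\langle h_t,y_t-u_t\rangle\le\frac{2L}\eta\Big(|u_n-y^\circ|+\sum_{t<n}|u_{t+1}-u_t|\Big)+4\eta\sum_{t\le n}|h_t|^2|u_t-y^\circ|+\frac{(n+1)e^{-L}}\eta.$$

The second uses a matrix exponential potential, as in Foster, Rakhlin and Sridharan (2018).

**Lemma 2.4 (Matrix learner).** Let $\eta,\varepsilon>0$. For matrices $H_t\in\mathbb R^{a\times b}$ with $\eta\|H_t\|\le1/2$, there is an online rule $X_t$ such that every matrix $U$ satisfies
$$\sum_t\langle H_t,X_t-U\rangle\le\varepsilon+\|U\|_*\Big(\eta Q+\frac1\eta\log_+\frac{(a+b)\|U\|_*}{\varepsilon\eta}\Big),$$
where $Q=\max\{\|\sum_tH_tH_t^\top\|,\|\sum_tH_t^\top H_t\|\}$.

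## 3 Tracking a Fast Comparator

**Theorem 3.1.** Let $n_*=\min\{T,Kr^2d\}$. Under Assumption 1.1,
$$\mathfrak R=\tilde{\mathcal O}\Big(\sqrt{rT\bar P}+\sqrt{d\,n_*\min\{\bar P,rK\}}\Big).$$

*Proof.* Run Sense$(d,\kappa)$ on $g_t$ with $\kappa=2T/n_*$, and call its output $\hat g_t$. Lemma 2.2 and $\omega_t\le1$ give $\mathbb E\sum_t\omega_t=\tilde{\mathcal O}(n_*)$. Therefore
$$\mathbb E\sum_t|\hat g_t|^2=\tilde{\mathcal O}(dn_*+rT),\qquad\mathbb E\sum_t\|\mathbb E_t\hat g_t\hat g_t^\top\|=\tilde{\mathcal O}(T).\tag{2}$$
Projected gradient descent has linearized regret at most $C\bar P/\eta+\eta\sum_t|\hat g_t|^2$ (Zinkevich, 2003; He et al., 2025, Lemma 2.4). Tuning $\eta$ settles the case $\bar P\le rK$.

Now let $\bar P>rK$. We may assume $T\ge Kd$, since otherwise the claimed bound exceeds $T$. Then $H=L\sqrt\nu$ bounds $|\hat g_t|$ and satisfies $KH^2=\tilde{\mathcal O}(T)$. Replace $u_t$ by $\Pi_tu_t$, which leaves $\langle g_t,u_t\rangle$ unchanged.

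*The algorithm.* We form an unconstrained point $w_t$ and play $x_t=w_t/\max\{1,|w_t|\}$. If $|w_t|>1$ and $\langle\hat g_t,x_t\rangle<0$, set $h_t=\hat g_t-\langle\hat g_t,x_t\rangle x_t$. Otherwise set $h_t=\hat g_t$. In both cases, for $u\in\mathbb B$,
$$\langle\hat g_t,x_t-u\rangle\le\langle h_t,w_t-u\rangle,\qquad|h_t|\le|\hat g_t|,\qquad\|\mathbb E_th_th_t^\top\|\le4\|\mathbb E_t\hat g_t\hat g_t^\top\|.$$

Run one matrix learner for each interval $I$, each level $l\in\{0,\dots,L\}$ and each $\eta\in\{2^{-j}/(2H):0\le j\le L\}$. Take $\varepsilon$ to be the reciprocal of the number of copies.

A copy keeps the clock $\tau_t=\sum_{s\in I,\,s<t}(1+|h_s|^2)$. Rounds with the same value of $\lfloor\tau_t/2^l\rfloor$ form a *cell*. In its $i$th cell the copy proposes column $i$ of $X_t\in\mathbb R^{d\times T}$, and receives the matrix whose only nonzero column is $h_t$, in position $i$. Outside $I$ it proposes zero. Let $w_t$ be the sum of all proposals.

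*One piece.* Fix a piece $I$, with path variation $P_I$. Put $E_I=\sum_{t\in I}(1+|h_t|^2)$ and $W_I=H^2+\|\sum_{t\in I}h_th_t^\top\|$. We decompose the comparator over levels, in the spirit of Zhang, Cutkosky and Paschalidis (2023).

Level $\lceil\log_2E_I\rceil$ has a single cell, to which we assign the first comparator of $I$. To each lower cell, assign its first comparator minus the first comparator of its parent. Cells of level 0 are singletons, so the vectors assigned to the cells containing $t$ sum to $u_t$.

Let $U_l$ have the level-$l$ vectors as its columns. It has rank at most $r$, and there are at most $3E_I/2^l$ cells. Each parent has at most one child with a nonzero vector. That vector has norm at most 2, and at most the variation inside the parent. Hence
$$\|U_l\|_*^2\le r\|U_l\|_F^2\le Cr\min\{1+P_I,\ E_I/2^l\}.$$
At this level $Q\le W_I+2^l$. With the best available $\eta$, Lemma 2.4 bounds the regret against $U_l$ by $\varepsilon+\tilde{\mathcal O}\big(\sqrt{r(1+P_I)W_I+rE_I}\big)$. We compare all unused copies with zero.

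*Summing over pieces.* For $0\preceq M\preceq I$ we have $e^M\preceq I+2M$. By the Golden–Thompson inequality, $\operatorname{tr}\exp\big(H^{-2}\sum_t(h_th_t^\top-2\|\mathbb E_th_th_t^\top\|I)\big)$ is therefore a supermartingale. Jensen's inequality gives
$$\mathbb EW_I\le H^2(1+\log d)+2\,\mathbb E\sum_{t\in I}\|\mathbb E_th_th_t^\top\|.$$
Thus $\sum_I\mathbb EW_I=\tilde{\mathcal O}(T)$ by (2). By Cauchy–Schwarz, the total regret is
$$\tilde{\mathcal O}\Big(\sqrt{r(K+P)T}+\sqrt{rK(dn_*+rT)}\Big).$$
Since $rK<\bar P$, this is the claim. ∎

## 4 Fast Subspaces and Self-Financing Sketches

**Theorem 4.1.** Let $m$ be an integer with $16r+L\le m\le d$, and put $\bar K=K+T/(rm^2)$. Under Assumption 1.1,
$$\mathfrak R=\tilde{\mathcal O}\Big(r\sqrt{dm\bar K\bar P}+rd\bar P\sqrt{d/m}\Big).$$

### 4.1 Algorithm design

Rounds are grouped into trials, trials into epochs, and epochs into blocks. A trial estimates a sum of gradients in one sketch and bets on that sum in another. An epoch converts the winnings into a regret reduction proportional to the distance from the comparator. Blocks use this reduction to cancel the cost of the estimation noise.

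With $C_1$ a large absolute constant, set
$$n_0=rm^2,\quad J=\lceil d/m\rceil,\quad\sigma=\tfrac13\sqrt{m/d},\quad\mathcal E=r^2m^2L^{C_1},\quad N=100L\sqrt{J\mathcal E},\quad A=20000L\sqrt{\mathcal E}.$$

> **Algorithm 2: Trial**, given a unit vector $e$. Write $x^\perp=x-\langle x,e\rangle e$.
>
> Draw independent matrices $S,S'\in\mathbb R^{m\times d}$ with $N(0,1/m)$ entries, and $S''\in\mathbb R^{L\times d}$ with $N(0,1/L)$ entries. Redraw $S$ until $\|S\|\le1/\sigma$. Start two copies of Sense$(m,m/r)$.
>
> In each round, after the play is chosen, perform one of the following four tasks uniformly at random. The variables of the other tasks are zero, and an idle copy of Sense receives the zero vector.
> 1. Measure along $e$, and let $\rho_t$ be $-4$ times the result.
> 2. Feed $Sg_t^\perp/2$ to the first copy, and let $p_t$ be $-8$ times its output.
> 3. Feed $S'g_t^\perp/2$ to the second copy, and let $p'_t$ be $-8$ times its output.
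> 4. Measure a uniformly random coordinate of $S''g_t^\perp$. Let $p''_t$ equal $-4L$ times the result in that coordinate, and zero elsewhere.
>
> An anchored learner chooses $\zeta_t$ in the ball of radius $\sigma$ in $\mathbb R^m$, with anchor $0$, losses $-p_t$ and $\eta=1/(16\sqrt{\mathcal E})$. Before round $t$ the trial proposes $w_t=(S^\top\zeta_t)^\perp$. Afterwards it reports $\gamma_t=\langle p_t,\zeta_t\rangle$.
>
> The trial is *complete* when $|\sum p''_t|\ge A$, or $\sum|p_t|^2\ge\mathcal E$, or $n_0$ rounds have passed. When complete or interrupted, it returns $\hat Z=S'^\top\sum p'_t$.

Each task needs one linear measurement of $g_t$. Also $w_t\perp e$ and $|w_t|\le1$. The sketches are kept separate because the gradient of a convex loss depends on the play, and hence on $S$.

> **Algorithm 3: Epoch**, given $y=a^\circ e$ with $|e|=1$ and $a^\circ\in[0,1]$.
>
> Run successive trials with this $e$. An anchored learner chooses $(a_t,\theta_t)$ in the unit disc, with anchor $(a^\circ,0)$, losses $-(\rho_t,\gamma_t)$ and $\eta=1/(16\sqrt{J\mathcal E})$. Play $x_t=a_te+\theta_tw_t\in\mathbb B$.
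>
> Counting time from the start of the epoch, put
> $$R_t=\sum_{s\le t}\rho_s,\qquad\bar R_t=\max_{0\le s\le t}R_s,\qquad\Lambda_t=(\bar R_t-5N)_+.$$
> Stop after $J$ complete trials, or when $\bar R_t-R_t\ge2N$, or at the horizon. With $R,\Lambda$ the final values, return $\hat G=(R-\Lambda)e+\sum\hat Z$.

Let $V=CJ^2A^2$ be the quantity in Lemma 4.2 below. Set
$$b=\min\Big\{\frac N{48},\sqrt{VJ\bar P/\bar K}\Big\},\qquad M=\lceil96LV/b^2\rceil.$$

> **Algorithm 4: Blocks.** Group the epochs into blocks of $M$. In each block, a fresh anchored learner on $\mathbb B$ chooses the inputs $y_j$ of the epochs. It uses $\eta=b/(24V)$ and losses $-\hat G_j\mathbf 1\{\eta|\hat G_j|\le1/8\}$. Its anchor is the average of the $y_j$ in the preceding block, or $0$ in the first block.

### 4.2 Regret analysis

Within a trial let $Z_t=-\sum_{s\le t}g_s^\perp$, with final value $Z$. A complete trial *fails* if $|\sum p_t|<A/8$.

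**Lemma 4.1.** Condition on the history at the start of a trial, and let $k$ be the number of pieces that the trial meets.

(a) Up to a negligible error, $\sum\gamma_t\ge0$. If the trial is complete and does not fail, then $\sum\gamma_t\ge\sigma A/16$.

(b) Whp, $\max_t|Z_t|\le3A$, and the trial fails only if $k>1$ or it lasts $n_0$ rounds.

(c) The vector $\mathbb E(\hat Z-Z)$ is negligible, and $\mathbb E|\hat Z-Z|^2\le CJA^2\,\mathbb Ek$.

*Proof.* (a) We have $|p_t|^2\le192mL^2$, so the stopping rule gives $\sum|p_t|^2\le2\mathcal E$. Apply Lemma 2.3 with comparator $0$, and with comparator $\sigma\sum p_t/|\sum p_t|$.

(b) By Fact A.1, whp $\|S'\|\le1/\sigma$, and both $S$ and $S'$ preserve norms within a factor 2 on every subspace $(I-ee^\top)\mathcal V_t$. Lemma 2.2 then applies to both copies of Sense, with $\nu=3m$ and $n_0/\kappa=r^2m$.

Consider the trial continued without the stopping rule on $p''$. Its gradients are independent of $S''$. So whp $S''$ preserves the norms of all $Z_t$ and $g_t^\perp$ within a factor 2. By Fact A.2, whp
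$$\max_t\Big|\sum_{s\le t}p_s''-S''Z_t\Big|=\tilde{\mathcal O}(\sqrt{n_0})\le A/4.$$
It follows that $|Z_t|\le3A$ throughout the actual trial, and that $|Z|\ge3A/8$ if the rule on $p''$ ends it.

Now apply Lemma 2.2(c) up to the first change of subspace, and Fact A.2 to the sampling of tasks. Whp, $\sum|p_t|^2<\mathcal E$ and $|\sum_{s\le t}p_s-SZ_t|\le A/16$ up to that change. Hence a complete trial with $k=1$ and fewer than $n_0$ rounds was ended by the rule on $p''$. Its $Z$ lies in a single subspace $(I-ee^\top)\mathcal V_t$, so $|SZ|\ge3A/16$. The trial therefore does not fail.

(c) Let $Z'$ be $-4$ times the sum of $g_t^\perp$ over the rounds of task 3. Optional stopping gives $\mathbb EZ'=\mathbb EZ$ and $\mathbb E|Z'-Z|^2\le4n_0$.

During the trial, neither $S'$ nor the second copy of Sense affects the plays, the tasks or the stopping time. Condition on these and on the gradients. Given also a good $S'$, Lemma 2.2 shows that $\sum p'_t$ has mean $S'Z'$ up to a negligible error, and mean squared deviation at most $k\mathcal E$. The claims now follow from $\mathbb ES'^\top S'=I$, from $\|S'\|^2\le9J$ whp, and from (b). ∎

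Call an epoch *bad* if more than $J/2$ of its trials fail, or if it is stopped by the horizon.

**Lemma 4.2.** Condition on the history at the start of an epoch with input $y$. Let $u$ be its first comparator, $P_e$ the path variation inside it, and $s$ the number of changes of subspace inside it. With $V=CJ^2A^2$, we have $\mathbb E|\hat G|^2\le V(1+\mathbb Es/J)$. Moreover, up to a negligible error,
$$\mathbb E\sum_t\langle g_t,x_t-u_t\rangle\le\mathbb E\langle\hat G,u-y\rangle-b|u-y|+CJA\,\mathbb EP_e+2b\,\mathbb P(\text{bad}).\tag{3}$$

*Proof.* Put $R'=R-\Lambda$. Since $|\rho_t|\le4$, we always have $\bar R_t-R_t\le3N$. Hence $|R_t-\Lambda_t|\le5N$, and $R'\ge2N$ whenever $\Lambda>0$.

Let $G_t=(R_t-\Lambda_t)e-\sum_{i\le t}g_i^\perp$, with final value $G$. By Lemma 4.1(b), $\max_t|G_t|\le4JA$ whp. By Lemma 4.1(c), up to negligible errors, $\hat G-G$ is a sum of at most $J$ martingale differences with total second moment at most $CJA^2(J+\mathbb Es)$. This proves the moment bound, and lets us use $G$ in place of $\hat G$ in (3).

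The comparator's gain $-\sum\langle g_t,u_t\rangle$ has, up to a negligible error, the same expectation as $\sum\langle\rho_te-g_t^\perp,u_t\rangle$. Put $\delta=\min_t|u_t-e|$. Since $|u_t|\le1$, we have $\langle e,u_t\rangle\le1-\delta^2/2$. As $\Lambda_t$ is nondecreasing, summation by parts gives, whp,
$$\sum_t\langle\rho_te-g_t^\perp,u_t\rangle\le\langle G,u\rangle+8JAP_e+\Lambda(1-\delta^2/2).$$
Likewise the learner's gain has the same expectation as $\sum(a_t\rho_t+\theta_t\gamma_t)$. Noting that $\langle G,y\rangle=a^\circ R'$, define
$$\Delta=\sum_t(a_t\rho_t+\theta_t\gamma_t)-a^\circ R'-\Lambda(1-\delta^2/2).$$
It suffices to prove, up to negligible errors, that $\Delta\ge0$ always, and that
$$\Delta\ge\frac N{48}\big(|u-y|-P_e\big)\quad\text{if the epoch is not bad.}\tag{4}$$

We have $\sum(\rho_t^2+\gamma_t^2)\le3J\mathcal E$. So, by Lemma 2.3, the disc learner's regret against a comparator with at most one switch is at most $N$ times that comparator's largest distance from the anchor.

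Let $\bar a=a^\circ$ if $\Lambda=0$, and $\bar a=1$ otherwise. Put $\Gamma=\sum\gamma_t$. For $\theta\in[0,1]$ the point $((1-\theta^2)\bar a,\theta)$ lies in the disc. Comparing with it gives
$$\Delta\ge N(\bar a-a^\circ)+\Lambda(\delta^2/2-\theta^2)+\theta(\Gamma-N)-6N\theta^2.\tag{5}$$
Taking $\theta=0$ shows that $\Delta\ge0$. An epoch that is not bad ends in one of two ways.

*Case 1: it completes $J$ trials.* Lemma 4.1(a) gives $\Gamma\ge J\sigma A/32>2N$.

- If $\Lambda=0$, take $\theta=1/12$ in (5). Then $\Delta\ge N/24$, which gives (4) because $|u-y|\le2$.
- If $\Lambda>0$, take $\theta=\delta/24$. Then $\Delta\ge N(1-a^\circ)+N\delta/48$. This gives (4) because $(1-a^\circ)+\delta\ge|u-y|-P_e$.

*Case 2: it stops with $\bar R-R\ge2N$.* Compare with $(\bar a,0)$ until $R_t$ attains its maximum, and with $(\bar a-1,0)$ afterwards. This comparator gains at least $\bar aR+2N$ and stays within distance one of the anchor. Thus $\Delta\ge(\bar a-a^\circ)R'+N\ge N$, which gives (4). ∎

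*Proof of Theorem 4.1.* Let $u_{(j)}$ be the first comparator of epoch $j$, and put $D=\mathbb E\sum_j|u_{(j)}-y_j|$. Whp at most $\bar K$ trials fail, so at most $1+2\bar K/J$ epochs are bad. By Lemmas 2.1 and 4.2, the regret is at most
$$\mathbb E\sum_j\langle\hat G_j,u_{(j)}-y_j\rangle-bD+C\big(JAP+b+b\bar K/J+1\big).\tag{6}$$

For block $i$, let $d_i$ be the largest distance from its anchor to one of its comparators $u_{(j)}$. For $i>1$, this is at most the average of $|u_{(j)}-y_j|$ over the preceding block plus the path variation over the two blocks. Therefore
$$\mathbb E\sum_id_i\le2+D/M+2P.$$

Discarding a large $\hat G_j$ costs at most $8\eta|\hat G_j|^2|u_{(j)}-y_j|$. The points $u_{(j)}$, $y_j$ and the anchor are all determined when epoch $j$ starts. Lemma 2.3 and the moment bound of Lemma 4.2 thus give
$$\mathbb E\sum_j\langle\hat G_j,u_{(j)}-y_j\rangle\le\Big(\frac{2L}\eta+4\eta VM\Big)\Big(2+\frac DM+3P\Big)+8\eta VD+\frac{24\eta VK}J+1.$$
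Our choices give $2L/\eta\le bM/2$, $4\eta VM=bM/6$ and $8\eta V=b/3$. The coefficient of $D$ is therefore at most $b$, and it cancels against $-bD$ in (6). No remaining term depends on the number of epochs.

Since $b\le JA\le V/b$, the regret is
$$\tilde{\mathcal O}\big(V\bar P/b+b\bar K/J\big)=\tilde{\mathcal O}\Big(\sqrt{V\bar P\bar K/J}+V\bar P/N\Big).$$
Finally, $V=\tilde{\mathcal O}(r^2d^2)$, $J\ge d/m$ and $N\ge r\sqrt{dm}$. ∎

### 4.3 Choice of the sketch dimension

**Corollary 4.1.** Under Assumption 1.1, if $K\ge\bar P$ and $T\le rd^2K$, then
$$\mathfrak R=\tilde{\mathcal O}\Big(\min\Big\{\sqrt{dT\bar P},\ rdK^{1/4}\bar P^{3/4}\max\{1,\tau\}^{1/4}\Big\}\Big),\qquad\tau=\frac T{rd^2\bar P}.$$

*Proof.* The first bound follows from Theorem 3.1. The second equals $r\sqrt{dm_0K\bar P}$, where $m_0=\max\{d\sqrt{\bar P/K},\sqrt{T/(rK)}\}\le d$.

If $m_0\le r$, then $T\le r^2Km_0$ and the first bound suffices. Otherwise put $m=\lceil17Lm_0\rceil$. If $m\le d$, apply Theorem 4.1, using $\bar K\le2K$ and $d^2\bar P\le m^2K$. If $m>d$, then $d\le18Lm_0$, and the bound $\tilde{\mathcal O}(rd\sqrt{K\bar P})$ from Theorem 3.1 suffices. ∎

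*Proof of the upper bounds in Theorem 1.1.* The regret never exceeds $2T$. Theorem 3.1 gives $\tilde{\mathcal O}(\Phi)$ when $K\le\bar P$ or $T\ge rd^2K$. Corollary 4.1 gives it when $K>\bar P$ and $\tau\le1$.

In the remaining window, put $x=K/\bar P$. If $T\le r^2d\sqrt{K\bar P}$, the bound $\sqrt{dT\bar P}$ already matches. Otherwise the ratio of the bounds is at most $(x\tau)^{1/4}/\max\{x^{1/4},\tau^{1/2}\}\le x^{1/8}$, up to logarithms. ∎

## 5 The Lower Bound

**Theorem 5.1.** For all parameters, $\mathfrak R\ge c\,\Phi$, even for affine losses.

A learner facing low-rank noise can search for directions in which the noise cancels, and then measure the signal almost exactly. The next lemma shows that noise of rank $s$ makes each such direction cost about $s^2$ rounds. Its integration by parts is the one behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 5.1.** Let $s\ge7$. Let $U\in\mathbb R^{d\times s}$ and $w_1,\dots,w_M\in\mathbb R^d$ have independent standard Gaussian entries. Let the $\xi_t$ be independent and uniform on the unit sphere of $\mathbb R^s$. Split $n=Mn_1$ rounds into $M$ equal segments. In segment $i$, a learner adaptively chooses $v_t$ and sees $\langle U\xi_t+\varepsilon w_i,v_t\rangle$. Then
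$$\mathbb E\big|\mathbb E[w_i\mid\text{observations}]\big|^2\le C(n/s^2+\varepsilon^2n_1).$$
If instead $d=s$ and $U=\sqrt s\,I$, the bound is $C\varepsilon^2n_1$. If $U=0$ and $M=1$, it is $n$.

*Proof.* Fix the learner's randomness. We give it extra information, which can only increase the left side.

*The extra information.* Maintain a subspace $\mathcal H$, initially zero, on which $U^\top$ and all the $w_i$ have been revealed. A query in $\mathcal H$ carries no new information. Scale any other query so that its component $e_t$ orthogonal to $\mathcal H$ is a unit vector. Then $a_t=U^\top v_t$ equals a known vector plus $U^\top e_t$.

Fix a smooth nonincreasing $\varphi$ that equals $\pi/2$ on $[0,\sqrt s/4]$, vanishes on $[\sqrt s/2,\infty)$, and has $|\varphi'|\le8/\sqrt s$. Announce a bit $\chi_t$ that equals one with probability $\sin^2\varphi(|a_t|)$. If $\chi_t=1$, reveal $U^\top e_t$ and all $\langle w_i,e_t\rangle$, and add $e_t$ to $\mathcal H$. Then give the observation. It carries further information only if $\chi_t=0$, and in that case $|a_t|>\sqrt s/4$.

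*The scores.* The observation has the law of $\varepsilon\langle w_i,v_t\rangle+|a_t|\zeta$, where $\zeta$ has density proportional to $(1-\zeta^2)_+^{(s-3)/2}$. Beta integrals give its Fisher informations for location and scale:
$$\frac{(s-2)(s-3)}{s-5}\le2s,\qquad\frac{3(s-3)}{s-5}-1\le5.$$
Regard the likelihoods of the bits, and of the observations with $\chi_t=0$, as functions of $U^\top e_t$ and $\langle w_i,e_t\rangle$. Let $\Gamma$ and $\Gamma_i$ be the sums of their logarithmic gradients with respect to $U$ and $w_i$. Given $(U,w)$, these sums are martingales. A bit contributes at most $4\varphi'^2\le256/s$ to the second moment of $\Gamma$. An observation contributes at most $80/s$ to that of $\Gamma$, and at most $32\varepsilon^2$ to that of its own $\Gamma_i$. Hence
$$\gamma^2:=\mathbb E\|\Gamma\|_F^2\le336n/s,\qquad\gamma_i^2:=\mathbb E|\Gamma_i|^2\le32\varepsilon^2n_1.$$

*Integration by parts.* Condition on the transcript up to a bit $\chi_t=1$, before the corresponding revelation. The unrevealed coordinates have density proportional to the Gaussian density times the likelihood. The likelihood is bounded and continuously differentiable, with bounded gradient. Let $F_t$ be $U^\top e_t$ plus a known vector. Integrating by parts in the $s$ coordinates of $U^\top e_t$ gives
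$$\mathbb E\big[\chi_t\langle(U-\Gamma)^\top e_t,F_t\rangle\big]=s\,\mathbb E\chi_t.\tag{7}$$
Here the martingale property has been used to replace the current score by the final one.

From now on $\mathcal H$ is the final subspace. The vectors $e_t$ with $\chi_t=1$ form an orthonormal basis of it. Put $x^2=s\,\mathbb E\dim\mathcal H$ and $y^2=\mathbb E\sum_t\chi_t|U^\top e_t|^2$. Sum (7) over $t$ and apply Cauchy–Schwarz, with two choices of $F_t$.

- With $F_t=U^\top e_t$, we get $y^2\le x^2+\gamma y$, so $y\le x+\gamma$.
- With $F_t=a_t$, whose norm is at most $\sqrt s/2$ when $\chi_t=1$, we get $x^2\le(y+\gamma)x/2$.

Hence $x\le2\gamma$, that is, $\mathbb E\dim\mathcal H\le Cn/s^2$.

The first of these two arguments, applied to $w_i$, bounds the $L^2$ norm of its projection onto $\mathcal H$ by $(\mathbb E\dim\mathcal H)^{1/2}+\gamma_i$. On $\mathcal H^\perp$, integration by parts shows that $w_i$ and $\Gamma_i$ have the same conditional mean given the final transcript. This proves the main claim.

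When $U=\sqrt s\,I$, nothing is ever revealed and only $\Gamma_i$ remains. When $U=0$, the learner sees at most $n$ adaptively chosen orthonormal Gaussian coordinates. ∎

**Lemma 5.2.** For every horizon $n$, there are distributions over admissible affine losses and comparators that force the following expected regrets.

(i) $c\min\{n,\sqrt{rn}\}$, with one known subspace and a constant comparator.

(ii) $c\min\{n,\sqrt{dM\min\{n,r^2d\}}\}$, with one subspace and a comparator that changes at most $M-1$ times, for any integer $1\le M\le r$.

(iii) $c\min\{n,\sqrt{d\min\{n,r^2d\sqrt K\}}\}$, with at most $K$ pieces and a constant comparator.

*Proof.* Add to each loss an independent constant, uniform on a very long interval. As the length grows, the sum of the two observed values becomes independent of the gradient in total variation, uniformly over learners. It therefore suffices to treat learners that see only the difference of the two values. This is one linear measurement. Let $x_t$ be the midpoint of the two queries.

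We use gradients $-(U\xi_t+\varepsilon b_t)/(C_*\sqrt d)$, where $\varepsilon\le1$ and each $b_t$ is a standard Gaussian vector. Each instance involves at most $d^6$ matrices of at most $d+1$ columns, formed by $U$ and the vectors $b_t$ used with it. If one of them has norm above $C_*\sqrt d/2$, we replace all losses by zero. By Fact A.1, for large $C_*$ this changes the expected regret per round by at most $\varepsilon/(100C_*d^2)$. That is less than half of each bound below, so we ignore it.

Suppose $b_t=w_i$ and the bound in Lemma 5.1 is at most $d/16$. Then $\mathbb E\langle w_i,x_t\rangle\le\sqrt d/4$, while $\mathbb E|w_i|\ge\sqrt d/2$. So the regret per round against $w_i/|w_i|$ is at least $\varepsilon/(4C_*)$. Below, $c_0$ is a small absolute constant.

(i) For $r\ge7$, work in $\mathbb R^r$ in place of $\mathbb R^d$. Take $U=\sqrt r\,I$, $M=1$ and $\varepsilon^2=\min\{1,c_0r/n\}$. For $r<7$, random signs along one coordinate give regret $c\sqrt n$.

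In (ii) and (iii), take $s=\lceil r/2\rceil$ if $r\ge14$, and take $U=0$ otherwise. In both cases Lemma 5.1 gives the bound $C(n/r^2+\varepsilon^2n_1)$, provided $M=1$ when $r<14$. Unused rounds have zero loss.

(ii) Put $n'=\lfloor\min\{n,c_0r^2d\}\rfloor$. If $n'=0$, the claimed bound is $\mathcal O(1)$ and follows from (i). Otherwise replace $M$ by $\min\{M,\lfloor r/2\rfloor,n'\}$, or by $1$ if $r<14$. The gradients then span at most $r$ dimensions. Take $n_1=\lfloor n'/M\rfloor$ and $\varepsilon^2=\min\{1,c_0d/n_1\}$. The regret is at least $cMn_1\varepsilon$, which is of the claimed order.

(iii) If $n\le r^2d$, use (ii). Otherwise put
$$k=\min\{K,\lfloor(n/(r^2d))^2\rfloor\},\qquad n_1=\lfloor c_0r^2d/\sqrt k\rfloor.$$
We must force regret $c\,rdk^{1/4}$. If $n_1=0$, then $\min\{k,n\}\ge c_0r^2d\sqrt k$. Arbitrary affine losses are admissible for $\min\{k,n\}$ rounds, so (i) with $d$ in place of $r$ suffices.

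Now let $n_1\ge1$, so that $k\le d^6$. Use $k$ pieces of length $n_1$, each with a fresh $U$. Take $\varepsilon=1/r$. In piece $j$, use the vector
$$b_j=\theta b+\sqrt{1-\theta^2}\,w_j,\qquad\theta=k^{-1/4}/2,$$
where $b,w_1,\dots,w_k$ are independent standard Gaussian vectors.

Let $m_j$ be the conditional mean of $w_j$ given $b$ and the observations through piece $j$. Later observations do not change it, and the $m_j$ are martingale differences. Lemma 5.1, applied conditionally on $b$ and the earlier pieces, gives $\mathbb E|m_j|^2\le Cc_0d/\sqrt k$.

The Gaussian vector $b-\theta(1-\theta^2)^{-1/2}\sum_jw_j$ is uncorrelated with every $b_j$. It is therefore independent of the observations. Consequently
$$\mathbb E\langle b,x_t\rangle\le2\theta\Big(\sum_j\mathbb E|m_j|^2\Big)^{1/2}\le\sqrt{Cc_0d},\qquad\mathbb E\langle w_j,x_t\rangle\le2\theta\sqrt{Cc_0d}.$$
For small $c_0$, this gives $\mathbb E\langle b_j,x_t\rangle\le\theta\sqrt d/4$. The comparator $u=b/|b|$ has $\mathbb E\langle b_j,u\rangle\ge\theta\sqrt d/2$. The regret is thus at least $ckn_1\varepsilon\theta\ge c'rdk^{1/4}$. ∎

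*Proof of Theorem 5.1.* We use the blocking construction of Zhao et al. (2021). A comparator with $p=1+\lfloor P/2\rfloor$ constant segments has path variation at most $P$. Concatenate independent instances of equal length.

Taking $p$ copies of (i), all in the same subspace, gives $c\min\{T,\sqrt{rTp}\}$.

If $K\le p$, take $K$ copies of (ii) with $M=\min\{r,\lfloor p/K\rfloor\}$. This gives
$$c\min\Big\{T,\sqrt{d\min\{p,rK\}\min\{T,Kr^2d\}}\Big\}.$$

If $K>p$, take $p$ copies of (iii) with $\lfloor K/p\rfloor$ pieces each. This gives
$$c\min\Big\{T,\sqrt{dp\min\{T,r^2d\sqrt{Kp}\}}\Big\}.$$

Since $p$ is within a constant factor of $\bar P$, the larger of the two applicable bounds is at least $c\,\Phi$. ∎

## 6 Conclusion

We determined, up to logarithms, the minimax dynamic regret of two-point feedback on the Euclidean ball with a switching hidden subspace, outside the window $rd^2\bar P<T<rd^2K$. The exact rate inside the window remains open. It is not $\Phi$ throughout: for $K=T$ all linear losses are admissible and the static rate is $\sqrt{dT}$, which exceeds $\Phi$ when $r=1$, $d$ is large and $T\gg d^2$. Our algorithms also need $r$, $K$ and $P$ as inputs, and adapting to them is a further open problem.

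## Appendix: Technical Lemmas

**Fact A.1** (Davidson and Szarek, 2001). Let $a\ge b$. With probability at least $1-2e^{-x^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$.

**Fact A.2** (Tropp, 2011). Consider a martingale in $\mathbb R^a$ that starts at zero and has increments of norm at most $H$. The probability that at some time its norm is at least $x$, while its predictable quadratic variation is at most $Q$, is at most $(a+1)\exp(-x^2/(2Q+2Hx/3))$.

*Proof of Lemma 2.3.* Translate so that $y^\circ=0$. Let $F(\theta)=e^{-L}\cosh|\theta|$, and define $\Lambda\le2L$ by $e^{-L}\sinh\Lambda=2$. Start from $\theta_1=0$. Put $w_t=\nabla F(\theta_t)$ and let $y_t$ be its projection onto $\mathcal Y$.

Set $h'_t=h_t+|h_t|(w_t-y_t)/|w_t-y_t|$, with $h'_t=h_t$ if $w_t=y_t$. The projection inequality gives $\langle h_t,y_t-u\rangle\le\langle h_t',w_t-u\rangle$ for $u\in\mathcal Y$. Also $\delta_t:=\eta|h'_t|\le2\eta|h_t|\le1/4$.

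Let $\theta'=\theta_t-\eta h'_t$. Shorten $\theta'$ by $\delta_t^2$, stopping at zero, to get $\theta''$. Truncate the norm of $\theta''$ at $\Lambda$ to get $\theta_{t+1}$. Taylor's theorem gives
$$F(\theta')\le F(\theta_t)-\eta\langle h'_t,w_t\rangle+\tfrac12\delta_t^2e^{-L}\cosh(|\theta'|+\delta_t).$$
Since $\sinh\ge\cosh-1$ on $[0,\infty)$ and $e^{\delta_t+\delta_t^2}\le2$, the shortening cancels the last term up to $e^{-L}$. The truncation lowers $F$ by at least $2|\theta''-\theta_{t+1}|\ge\langle\theta''-\theta_{t+1},u_t\rangle$. Therefore
$$\eta\langle h'_t,w_t-u_t\rangle\le F(\theta_t)-F(\theta_{t+1})+\langle\theta_{t+1}-\theta_t,u_t\rangle+\delta_t^2|u_t|+e^{-L}.$$
Sum over $t$, and use summation by parts with $|\theta_t|\le2L$. ∎

*Proof of Lemma 2.4.* Put
$$\mathcal D(H)=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad A_t=-\sum_{s<t}\big(\eta\mathcal D(H_s)+\eta^2\mathcal D(H_s)^2\big),\qquad F_t=\frac{\varepsilon\operatorname{tr}e^{A_t}}{a+b}.$$
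Define $X_t$ by $\langle H,X_t\rangle=\varepsilon\eta\operatorname{tr}(e^{A_t}\mathcal D(H))/(a+b)$ for all $H$. We have $e^{-x-x^2}\le1-x$ for $|x|\le1/2$.Ths, together with the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, gives $F_{t+1}\le F_t-\langle H_t,X_t\rangle$.

Let $x=\|\sum_tH_t\|$. The final matrix $A_t$ has an eigenvalue of at least $\eta x-\eta^2Q$. The regret is therefore at most
$$\varepsilon+\|U\|_*x-\frac\varepsilon{a+b}e^{\eta x-\eta^2Q}.$$
Maximizing over $x$ gives the claim. ∎

## References

- J. Abernethy, E. Hazan and A. Rakhlin (2008). Competing in the dark: an efficient algorithm for bandit linear optimization. *COLT*.
- M. Blanchard, D. Ostrovskii and A. Saha (2026). Bandit PCA with minimax optimal regret. arXiv:2607.10936.
- K. Choromanski, A. Pacchiano, J. Parker-Holder and Y. Tang (2019). From complexity to simplicity: adaptive ES-active subspaces for blackbox optimization. arXiv:1903.04268.
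- A. Cutkosky and F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory* 61(5).
- D. Foster, A. Rakhlin and K. Sridharan (2018). Online learning: sufficient statistics and the Burkholder method. *COLT*.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- N. Hansen and A. Ostermeier (2001). Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation* 9(2).
- C. He, B. Jiang and S. Zhang (2025). Non-stationary bandit convex optimization: a near-optimal algorithm with two-point feedback. arXiv:2508.04654.
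- A. Jacobsen and A. Cutkosky (2022). Parameter-free mirror descent. *COLT*.
- H. Khosravi and X. Huo (2026). Catching a moving subspace: low-rank bandits beyond stationarity. arXiv:2605.20269.
- W. Kotłowski and G. Neu (2019). Bandit principal component analysis. *COLT*.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- O. Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18(52).
- J. Tropp (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
- Z. Zhang, A. Cutkosky and I. Paschalidis (2023). Unconstrained dynamic regret via sparse coding. *NeurIPS*.
- P. Zhao, G. Wang, L. Zhang and Z.-H. Zhou (2021). Bandit convex optimization in non-stationary environments. *JMLR* 22(125).
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
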